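# What Is a Rule Worth? A Sharp Threshold for Learning with Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Advice rules are meant to let a linear classifier generalize from less data. We determine what a rule guarantees in terms of its contingency table: how often it fires, how often it is wrong, and how the classes are balanced. For log-concave data in $n$ dimensions, each table has a sharp error threshold. Every rule with that table allows any error above the threshold to be reached from $O(\log n)$ labeled examples, while for some rule any error below it requires $\Omega(n)$. The threshold is zero for rules without exceptions. For Gaussian data it is given by the tetrachoric correlation of the table, and a simple centroid update approaches it with a number of examples independent of $n$.

## 1 Introduction

We study how much labeled data a single piece of advice can save. Knowledge-based support vector machines (KBSVMs) [7] accept rules such as

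$$(\texttt{BMI}\ge 30)\wedge(\texttt{bloodglucose}\ge126)\Rightarrow\texttt{diabetes}.$$

Kunapuli et al. [12] made KBSVMs online with the Adviceptron, and observed that a few imperfect rules speed up learning considerably. Their loss bound does not say which rules have this effect, or how large it can be.

An expert can usually say how often a rule fires and how often it is wrong. We show that these two numbers, with the class balance, determine exactly the error that can be guaranteed from $o(n)$ examples. *In high dimension, no rule is worse than the worst single-feature threshold rule with the same table.* This holds however many features and constraints the rule has, and over all log-concave distributions (Theorems 1 and 2). We also give an efficient update for Gaussian data (Theorem 3), and show that for exact advice the ordinary KBSVM needs only polylogarithmically many examples (Theorem 4).

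Our notation is as follows. The inner product is $u'v$, and $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor. The operator norm is $\|\cdot\|_{\rm op}$. For a symmetric tensor $Q$, we write $Q[u]$ and $Q[S]$ for its contractions with a vector and a matrix. The standard normal density and distribution function are $\varphi$ and $\Phi$, while $Z$ is a standard normal scalar and $G$ a standard normal vector. The letter $C$ denotes universal constants.

## 2 Advice and Its Profile

Examples $x\in\mathbb R^n$, $n\ge2$, are drawn independently from a log-concave density and labeled by an unknown target, $y=\operatorname{sign}(w'x-b)$. Advice is a Borel set $P$ on which the label is claimed to be $+1$. In a KBSVM, $P=\{x:Dx\le d\}$, and *hard* advice restricts the learner to classifiers that satisfy

$$x\in P\ \Rightarrow\ w'x-b\ge0. \tag{1}$$

We allow the target to violate (1). A problem has *profile* $(\alpha,p,\delta)$ if

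$$\Pr[y=-1]=\alpha,\qquad \Pr[x\in P]=p,\qquad \Pr[y=-1\mid x\in P]\le\delta .$$

We consider attainable profiles with $0<\alpha,p<1$ and $0\le\delta<\alpha$. The setting is affinely invariant. In the upper bounds we therefore assume that $\|w\|=1$ and that $x$ is *isotropic*, with mean zero and identity covariance.

The threshold is defined by a one-dimensional problem. Let $U$ have a log-concave density on $\mathbb R$ and be independent of $Z$. Call $U$ *admissible* if, for some $t$, the label $\operatorname{sign}(U+Z)$ and the advice $\{U\ge t\}$ have the given profile. The least error in predicting this label from $U$ is $\mathbb E\,\Phi(-|U|)$. Define

$$\mathcal E(\alpha,p,\delta)=\sup_{U\text{ admissible}}\mathbb E\,\Phi(-|U|), \tag{2}$$

with $\sup\emptyset=0$. In particular, $\mathcal E=0$ when $\delta=0$. Let $\mathcal E_G$ be the same supremum over Gaussian $U$.

The value $\mathcal E_G$ is explicit. Put $b=\Phi^{-1}(\alpha)$ and $t=-\Phi^{-1}(p)$, and let $U_0,V_0$ be jointly normal and standard, with correlation $\varrho\in[0,1]$. The rate $\Pr[V_0<b\mid U_0\ge t]$ decreases continuously in $\varrho$, from $\alpha$ to the least value compatible with $\alpha$ and $p$. Let $\rho$ be the least $\varrho$ at which it is at most $\delta$. This is Pearson's *tetrachoric correlation* [15]. Let $e_\alpha(\varrho)$ be the least error in predicting $\operatorname{sign}(V_0-b)$ from $U_0$. It is continuous and nonincreasing, so

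$$\mathcal E_G=e_\alpha(\rho),\qquad\text{and}\qquad e_{1/2}(\rho)=\frac{\arccos\rho}{\pi}.$$

Besides Gaussian concentration and the standard VC and Rademacher bounds, we use the following facts. In each, $x$ is isotropic and log-concave.

- **(F1)** There is a universal $\kappa\ge1$ with $\operatorname{Var}f(x)\le\kappa\,\mathbb E\|\nabla f(x)\|^2$ for all locally Lipschitz $f$. This is the Kannan–Lovász–Simonovits conjecture, proved by Bizeul, Klartag and Lehec [3] and by Song and Zhang; see also [1]. It implies $\Pr[|f-\mathbb Ef|\ge a]\le Ce^{-a/C}$ for 1-Lipschitz $f$ [8].
- **(F2)** If $\|u\|\le1$, then $\Pr[|u'x|>a]\le e^{1-a}$. If $\|u\|=1$, the density of $u'x$ is at most 1 [14].
- **(F3)** For $d_1\times d_2$ matrices $B_i$, we have $\mathbb E\|\sum_iG_iB_i\|_{\rm op}\le\sqrt{2\nu\log(d_1+d_2)}$, where $\nu=\max\{\|\sum B_iB_i'\|_{\rm op},\|\sum B_i'B_i\|_{\rm op}\}$ [18].
- **(F4)** For a seminorm $\|\cdot\|_*$, the Euclidean unit ball is covered by at most $2\exp(C(\mathbb E\|G\|_*/\eta)^2)$ translates of $\{\|v\|_*\le\eta\}$. This is the dual Sudakov inequality [13].
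- **(F5)** If $\gamma$ is standard Gaussian measure, $A,B$ are convex sets of positive measure and $0<a<1$, then $\Phi^{-1}\gamma(aA+(1-a)B)\ge a\Phi^{-1}\gamma(A)+(1-a)\Phi^{-1}\gamma(B)$ [5].
- **(F6)** If $h:\mathbb R^n\to[0,\infty)$ is convex and positively homogeneous, then $\mathbb Eh(x)$ and $\mathbb Eh(G)$ are within a factor $C\sqrt{\log n}$ of each other. This is [2, Theorem 1.5] combined with (F1).

## 3 Algorithms for Noisy Advice

### 3.1 Selecting from a Short List of Directions

The first learner knows the distribution of $x$ and prepares a list of directions before seeing any labels. Define symmetric tensors $Q_k$ and $M_k(g)$ by the expansions at the origin

$$\Lambda(\theta)=\log\mathbb Ee^{\theta'x}=\sum_k\langle Q_k,\theta^{\otimes k}\rangle,\qquad R_g(\theta)=\mathbb E\big[g(x)e^{\theta'x-\Lambda(\theta)}\big]=\sum_k\langle M_k(g),\theta^{\otimes k}\rangle .$$

For an integer $K\ge3$, view $Q_k[v]$ as an $n\times n^{k-2}$ matrix and put

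$$\|v\|_*=\sum_{k=3}^K\|Q_k[v]\|_{\rm op}+\sum_{k=1}^K\|M_k(1_P)[v]\|. \tag{3}$$

The first sum measures how far the data is from Gaussian along $v$. The second measures how much the advice depends on that direction.

**Algorithm 1** (input: the distribution, $P$, $K$ and the labeled examples)

1. Cover the unit ball by the fewest translates of $\{\|v\|_*\le1/(2K)\}$. Call their intersections with the ball *cells*.
2. For each cell $F$, repeat until $F$ is empty: add the minimum-norm point $c$ of $F$ to a list $\mathcal L$, and replace $F$ by $\{w\in F:c'(w-c)\ge1/K\}$.
3. Return a classifier $\operatorname{sign}(c'x-b)$, with $c\in\mathcal L$ and $b\in\mathbb R$, of least training error.

### 3.2 Updating the Hypothesis Using a Centroid of the Advice

For Gaussian data and convex advice, no list is needed. As in the Adviceptron, the hypothesis is the sum of a data term and an advice term.

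**Update Rule 1.** *Given $T$ examples and $s\in(0,1)$, let $\tau=\sqrt{1-s^2}$ and*

$$\theta=\frac{s}{\sqrt T}\sum_{i=1}^Ty_ix^i,\qquad r=\mathbb E\,[\,\tau G-\theta\mid \tau G-\theta\in P\,],\qquad \widehat w=\frac{\theta+r}{\|\theta+r\|},$$

*where the expectation is over $G$ only.*

Thus $r$ is the centroid of the advice set under a Gaussian weight centered at $-\theta$. The rule stores only a running sum, so it can be run online. It does not use $\alpha$, $p$ or $\delta$.

## 4 Analysis

We first state four lemmas, whose proofs are in the appendix.

**Lemma 1.** *The seminorm (3) satisfies $\mathbb E\|G\|_*\le K\kappa^{K/2}(1+\sqrt{\log n})$. For Gaussian data, $\mathbb E\|G\|_*\le K\kappa^{K/2}$.*

**Lemma 2.** *There is a constant $C_K$, depending only on $K$, such that $\log|\mathcal L|\le C_K\log n$, and $\log|\mathcal L|\le C_K$ for Gaussian data. Every unit vector can be written as*

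$$w=c+v,\qquad c\in\mathcal L,\quad \|c\|,\|v\|\le1,\quad \|v\|_*\le1/K,\quad 0\le c'v\le1/K. \tag{4}$$

**Lemma 3.** *For each $K\ge 3$, choose any dimension, isotropic log-concave $x$, Borel set $P$ and decomposition (4). Along a subsequence of $K\to\infty$,*

$$(c'x,\ v'x,\ 1_P(x))\ \longrightarrow\ (U,\ \sigma Z,\ J)\quad\text{in distribution},$$

*where $Z$ is independent of $(U,J)$ and $\operatorname{Var}U+\sigma^2=1$. Either $U=0$, or $U$ has a log-concave density, which is Gaussian if each $x$ is.*

So the part of the target that the list misses acts as Gaussian noise, independent of the advice.

**Lemma 4.** *Let $x$ be standard Gaussian, $P$ closed and convex, and $(w,b)$ a target with the given profile. With $t=-\Phi^{-1}(p)$, every $\lambda\ge0$ satisfies*

$$\Pr[G-\lambda w\in P]\le\Phi(-t-\rho\lambda)+\Phi(-b-\lambda).$$

### 4.1 The Threshold

**Theorem 1.** *Fix a profile and $\varepsilon>0$. There are $K$ and $C_0$, depending only on these, with the following property. For every log-concave distribution, advice set and target with this profile, Algorithm 1 has error at most $\mathcal E+\varepsilon$ with probability at least $1-\beta$, given $C_0\log(n/\beta)$ examples. For Gaussian data, $C_0\log(2/\beta)$ examples give error at most $\mathcal E_G+\varepsilon$.*

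*Proof.* We claim that for some $K$, the classifier $\operatorname{sign}(c'x-b)$ given by (4) has error at most $\mathcal E+\varepsilon/2$ on every problem with this profile. The class searched in step 3 has at most $|\mathcal L|(T+1)$ labelings of $T$ points, hence VC dimension $O(1+\log|\mathcal L|)$. The theorem then follows from Lemma 2 and uniform convergence.

Suppose the claim fails, and choose a counterexample for each $K$. Chebyshev's inequality gives $b^2\le1/\min(\alpha,1-\alpha)$. Pass to a subsequence along which Lemma 3 holds and $b\to b_\infty$. Since $U+\sigma Z$ has a density,

$$\Pr[U+\sigma Z<b_\infty]=\alpha,\qquad \mathbb EJ=p,\qquad \Pr[J=1,\ U+\sigma Z<b_\infty]\le\delta p .$$

If $U=0$, the last probability equals $\alpha p>\delta p$, which is impossible. Hence $U$ has a density, and the errors converge to

$$\Pr[\operatorname{sign}(U-b_\infty)\ne\operatorname{sign}(U+\sigma Z-b_\infty)].$$

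This limit is zero if $\sigma=0$. Otherwise it is $\mathbb E\Phi(-|\widetilde U|)$, where $\widetilde U=(U-b_\infty)/\sigma$. Choose $t$ with $\Pr[\widetilde U\ge t]=p$. Pointwise,

$$\big(J-1_{\widetilde U\ge t}\big)\big(\Phi(-\widetilde U)-\Phi(-t)\big)\ge0 .$$

Taking expectations gives $\mathbb E[1_{\widetilde U\ge t}\Phi(-\widetilde U)]\le\mathbb E[J\Phi(-\widetilde U)]\le\delta p$, so $\widetilde U$ is admissible. In both cases the limit is at most $\mathcal E$, a contradiction. For Gaussian data $\widetilde U$ is Gaussian, and the same argument applies with $\mathcal E_G$. □

**Theorem 2.** *The following hold even for learners that know the distribution.*

*(a) Fix a profile and $0<\varepsilon<\mathcal E$. There is $c_0>0$ such that, for all large $n$, some log-concave distribution and some rule $x_1\ge t$ have the following property. Every learner given at most $c_0n$ examples has expected error at least $\mathcal E-\varepsilon$ on some target with this profile. The same holds for Gaussian data with $\mathcal E_G$ in place of $\mathcal E$.*

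*(b) The factor $\log n$ in Theorem 1 is necessary, already for the profile $(\frac12,\frac14,0)$.*

*Proof.* (a) Take an admissible $U$ with $\mathbb E\Phi(-|U|)\ge\mathcal E-\varepsilon/2$. Let $x=(U,G)$ with $G\in\mathbb R^{n-1}$ independent of $U$. Let the label be $\operatorname{sign}(U+v'G)$ for a uniformly random unit vector $v$. Every such target has the profile.

Reveal to the learner the values $v'G^i$ on all $T$ training examples. They determine the projection $v_1$ of $v$ onto the span of the $G^i$, and $\mathbb E\|v_1\|^2=T/(n-1)$. The direction of $v-v_1$ remains uniform in the orthogonal complement, of dimension $N=n-1-T$. For a test point $(U,G)$, let $G_2$ be the projection of $G$ onto this complement. We can write

$$v'G=v_1'G+\|v-v_1\|\,\|G_2\|\,\frac{Z}{\|H\|},$$

where $H$ is standard normal in $\mathbb R^N$, independent of everything the learner sees, and $Z$ is its first coordinate.

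As $n\to\infty$ and $T/n\to0$, we get $v'G-Z\to0$ in probability. The label therefore equals $\operatorname{sign}(U+Z)$ with probability $1-o(1)$, and no learner predicts the latter with error below $\mathbb E\Phi(-|U|)$. The $o(1)$ term does not depend on the learner, which proves the statement. For the Gaussian version, take $U$ Gaussian.

(b) Let $x$ be uniform on $[-1,1]^n$, with advice $x_1\ge\frac12$ and targets $\operatorname{sign}(x_1+x_j/2)$, $j=2,\dots,n$. Here $\mathcal E=0$. Two targets disagree with probability $\mathbb E|x_j-x_k|/4=1/6$, so a hypothesis has error below $1/12$ for at most one of them. Once the training points and the learner's random bits are fixed, there are at most $2^T$ possible outputs. For random $j$, error below $1/12$ thus has probability at most $2^T/(n-1)$. □

### 4.2 Explicit Rates

**Theorem 3.** *Let $x$ be standard Gaussian and $P$ closed and convex. Put $L=\sqrt{2\log\frac{8}{\alpha p(1-p)\beta}}$. With probability at least $1-\beta$, Update Rule 1 satisfies*

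$$w'\widehat w\ \ge\ \rho-s^2-\frac{5L}{\varphi(b)\,s\sqrt T},$$

*provided the right side is positive. In particular, for $0<\varepsilon<\rho$ and $s^2=\varepsilon/2$, it attains $w'\widehat w\ge\rho-\varepsilon$ once $T\ge200L^2/(\varphi(b)^2\varepsilon^3)$.*

*Proof.* Define

$$\psi(\theta)=\Pr[\tau G-\theta\in P],\qquad f(\theta)=-\tau\,\Phi^{-1}(\psi(\theta)).$$

The smooth function $f$ is convex by (F5). It is 1-Lipschitz because the Neyman–Pearson lemma gives $\Phi^{-1}\gamma(A+v)\le\Phi^{-1}\gamma(A)+\|v\|$. Differentiating the Gaussian density gives $\nabla\psi=-\psi\cdot(\theta+r)/\tau^2$. Hence $\widehat w=\nabla f(\theta)/\|\nabla f(\theta)\|$.

The components of the $y_ix^i$ orthogonal to $w$ are standard Gaussian and independent of the scalars $Y_i=y_iw'x^i$, which have mean $2\varphi(b)$. Adding and subtracting an independent normal component along $w$, we write

$$\theta=\lambda w+sG+\xi w,\qquad \lambda=2\varphi(b)s\sqrt T,\qquad \xi=s\Big(\frac1{\sqrt T}\sum_i(Y_i-\mathbb EY_i)-w'G\Big).$$

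Convexity and the Lipschitz property give

$$\lambda\,w'\nabla f(\theta)\ge f(\theta)-f(\theta-\lambda w)\ge f(\lambda w+sG)-f(sG)-2|\xi|. \tag{5}$$

We bound the three terms in turn. Let $\eta=e^{-L^2/2}$, so that $\Phi(-L)\le\eta<\min(\alpha,p/2,1-p)$.

*First term.* We have $-b\le L$ and $-t\le L$. Since $s^2+\tau^2=1$, Lemma 4 gives $\mathbb E\psi(\lambda w+sG)\le2\Phi(L-\rho\lambda)$. The positivity assumption gives $\rho\lambda\ge2L$, and for $a\ge L$,

$$\Phi(L-a)=\int_a^\infty\varphi(z)e^{zL-L^2/2}\,dz\ge\Phi(-a)/\eta .$$

By Markov's inequality, $\psi(\lambda w+sG)\le\Phi(2L-\rho\lambda)$ except with probability $2\eta$. In that case

$$f(\lambda w+sG)\ge\tau(\rho\lambda-2L)\ge(\rho-s^2)\lambda-2L.$$

*Second term.* The variable $\psi(sG)\in[0,1]$ has mean $p$. With probability at least $p/2>\eta$ it is therefore at least $p/2$, and then $f(sG)\le L$. Gaussian concentration forces $\mathbb Ef(sG)\le2L$. Applied again, it gives $f(sG)\le3L$ except with probability $\eta$.

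*Third term.* Since $|Y_i|$ is distributed as $|Z|$, symmetrization gives $\mathbb Ee^{a(Y_i-\mathbb EY_i)}\le\mathbb E\cosh(2aY_i)=e^{2a^2}$. Thus $\mathbb Ee^{a\xi}\le e^{5a^2/2}$, and $|\xi|\le\sqrt5L$ except with probability $2\eta$.

With probability at least $1-5\eta\ge1-\beta$, inequality (5) now gives $w'\nabla f(\theta)\ge\rho-s^2-10L/\lambda>0$. As $\|\nabla f\|\le1$, normalizing can only increase this inner product. □

With the best intercept, the direction $\widehat w$ has error at most $e_\alpha(\rho-\varepsilon)$. For balanced classes that intercept is zero. In general, it can be fitted to excess error $\varepsilon$ from $O(\varepsilon^{-2}\log(2/\beta))$ further examples.

On the event in the proof, $\psi(\theta)\le\frac12$, so $\|\theta+r\|\ge\tau\sqrt{2/\pi}\,(\rho-\varepsilon)$. It therefore suffices to approximate $r$ to an accuracy independent of $n$. For polyhedral advice, log-concave sampling does this in randomized polynomial time [14].

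The next result concerns hard advice and requires no knowledge of the distribution.

**Theorem 4.** *Let $x$ be log-concave, with arbitrary and possibly noisy labels, and let $\Pr[x\in P]\ge p$. If $0<\varepsilon<\frac12$ and $T\ge C\varepsilon^{-4}\log^2n\,\log^2\frac{e}{p\varepsilon}$, then*

$$\mathbb E\sup\big|\text{true error}-\text{training error}\big|\le3\varepsilon,$$

*where the supremum is over all classifiers with $w\neq0$ that satisfy (1).*

*Proof.* Take $x$ isotropic and let $B=\log(e/\varepsilon)$. Scale each classifier so that $\|w\|=1$, and if then $|b|>B$, scale it further so that $|b|=B$. In both cases (F2) gives $\Pr[|w'x-b|\le\varepsilon]\le2\varepsilon$, and

$$w\in W=\{w:\|w\|\le1,\ w'x\ge-B\text{ for all }x\in P\}.$$

The function $h(x)=\sup_{w\in W}(-w'x)$ is nonnegative, convex, positively homogeneous and 1-Lipschitz. It is at most $B$ on $P$, so (F1) gives $\mathbb Eh(x)\le B+C\log(e/p)$.

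For any fixed signs, $\bar x=T^{-1/2}\sum_i\pm x^i$ is isotropic and log-concave. Two applications of (F6) give $\mathbb Eh(\bar x)\le C\log n\,\mathbb Eh(x)$. The margins $y(w'x-b)$ therefore have Rademacher complexity

$$\mathfrak R\le CT^{-1/2}\log n\,\log\frac e{p\varepsilon}.$$

The zero-one loss lies between two $(1/\varepsilon)$-Lipschitz functions of the margin, with values in $[0,1]$, that agree outside $[-\varepsilon,\varepsilon]$. Symmetrization and contraction bound the expected supremum by $2\varepsilon+C\mathfrak R/\varepsilon\le3\varepsilon$. □

## 5 Examples

Consider Gaussian data with balanced classes, and a rule that fires on 10% of the points and is right 99% of the time. Used directly as a classifier, it has error about 40%. Its tetrachoric correlation is about $0.83$, so a number of labels independent of $n$ brings the error to about 19%. Doing better can require $\Omega(n)$ labels. If the rule had no exceptions, the threshold would be zero.

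The threshold in fact approaches zero very slowly as exceptions become rare.

**Proposition 1.** *For $0<p,\delta\le\frac14$, the value $\mathcal E(\frac12,p,\delta)$ is within universal constant factors of*

$$\min\Big\{1,\ \frac{\log(1/p)}{\sqrt{\log(1/\delta)}}\Big\}.$$

*Proof.* Let $U$ be admissible, with standard deviation $\sigma$. Zero is a median of $U+Z$, so $|\mathbb EU|\le\sigma+1$. By (F2), $U$ exceeds $a=1+\sigma\log(2e^2/p)$ with probability at most $p/2$. Hence $\delta\ge\Phi(-a)/2$, that is,

$$\sigma\ge\frac{-\Phi^{-1}(2\delta)-1}{\log(2e^2/p)}.$$

The density of $U$ is at most $1/\sigma$, so $\mathbb E\Phi(-|U|)\le1/\sigma$. This proves the upper bound when $\delta$ is below a universal constant, and otherwise the bound is trivial.

For the lower bound, let $U$ be a centered Laplace variable with scale $\ell=-\Phi^{-1}(\delta)/\log\frac1{2p}$. It is admissible with $t=-\Phi^{-1}(\delta)$, and $\mathbb E\Phi(-|U|)\ge\Phi(-1)(1-e^{-1/\ell})$. □

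## 6 Conclusions and Related Work

We have determined the worst-case value of a rule from its contingency table. The loss and mistake bounds for the Adviceptron [11, 12] involve neither the coverage of a rule nor its exception rate. Tulabandhula and Rudin [19] bound generalization under side knowledge through the geometry of the constraints on $w$.

For Gaussian data and exact advice, a dimension-free bound can also be derived from the mean-width theory of Plan and Vershynin [16] together with Gaussian concentration. Theorem 4 follows that route, with the comparison theorem of Bizeul and Klartag [2], one half of which is due to Eldan and Lehec. The route needs a hypothesis set of small mean width. For noisy advice the targets with a given profile can have mean width of order $\sqrt n$, as in Theorem 2(a).

For Gaussian data, the idea behind Lemmas 2 and 3 appears in proper agnostic learning [4, 17], where a halfspace is averaged over the directions that low-order moment tensors do not detect. For log-concave data, the central limit theorem for convex sets [9, 10] describes *typical* directions. A target need not be typical, and Lemmas 2 and 3 describe *every* direction, using a list of polynomial size. Controlling a function through the Gaussian width of its gradients follows Eldan [6]. Bounds on cumulants and tilts of the type (6) and (7) below are known and figure in the proof of (F1) [3].

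Several questions remain. The constants in Theorem 1 come from a compactness argument and are not explicit. Algorithm 1 uses the moments of the distribution, and we make no claim about its running time. We also do not know the optimal powers of $\varepsilon$ in Theorems 3 and 4.

## References

1. K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
2. P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
3. P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
4. I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
5. A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 53, 1983.
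6. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 28, 2018.
7. G. Fung, O. Mangasarian and J. Shavlik. Knowledge-based support vector machine classifiers. *NIPS 15*, 2003.
8. M. Gromov and V. Milman. A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105, 1983.
9. B. Klartag. A central limit theorem for convex sets. *Invent. Math.*, 168, 2007.
10. B. Klartag. Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals. arXiv:2610.16740, 2026.
11. G. Kunapuli, K. Bennett, R. Maclin and J. Shavlik. The Adviceptron: giving advice to the perceptron. *ANNIE*, 2010.
12. G. Kunapuli, K. Bennett, A. Shabbeer, R. Maclin and J. Shavlik. Online knowledge-based support vector machines. *ECML*, 2010.
13. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*, Section 3.3. Springer, 1991.
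14. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 30, 2007.
15. K. Pearson. On the correlation of characters not quantitatively measurable. *Phil. Trans. R. Soc. A*, 195, 1900.
16. Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory*, 59, 2013.
17. S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.
18. J. Tropp. An introduction to matrix concentration inequalities, Theorem 4.1.1. *Found. Trends Mach. Learn.*, 8, 2015.
19. T. Tulabandhula and C. Rudin. Generalization bounds for learning with linear, polygonal, quadratic and conic side knowledge. *Mach. Learn.*, 100, 2015.

## Appendix

### Proof of Lemma 1

Expand $e^{\theta'x-\Lambda(\theta)}=\sum_k\langle A_k(x),\theta^{\otimes k}\rangle$, where the Appell polynomials $A_k$ take values in symmetric tensors. Then $A_0=1$, $\mathbb EA_k=0$ for $k\ge1$, and $M_k(g)=\mathbb E[gA_k]$.

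Differentiating the expansion in $x_i$ gives $\partial_i\langle A_k,S\rangle=\langle A_{k-1},S[e_i]\rangle$ for $S=\theta^{\otimes k}$, and so for all symmetric $S$ by linearity. By (F1) and induction,

$$\mathbb E\langle A_k,S\rangle^2\le\kappa\sum_i\mathbb E\langle A_{k-1},S[e_i]\rangle^2\le\kappa^k\|S\|^2 .$$

The Cauchy–Schwarz inequality yields

$$\|M_k(g)\|\le\kappa^{k/2}\sqrt{\operatorname{Var}g}\qquad(k\ge1). \tag{6}$$

In particular, $\mathbb E\|M_k(1_P)[G]\|\le\|M_k(1_P)\|\le\kappa^{k/2}$. This settles the Gaussian case, where $Q_k=0$ for $k\ge3$.

In general, define linear maps $N_ju=M_j(u'x)$. Then $N_0=0$, and $\|N_j\|_{\rm op}\le\kappa^{j/2}$ by (6). Fix $k\ge3$ and let $m=\kappa^{(k-1)/2}/k$. From $u'\nabla\Lambda=R_{u'x}$ we obtain $kQ_k[u]=N_{k-1}u$, so

$$\|Q_k[u]\|\le m\|u\|. \tag{7}$$

For a symmetric matrix $S$, we have $\langle S,\nabla^2\Lambda\rangle=R_{x'Sx}-\nabla\Lambda'S\nabla\Lambda$. Comparing terms of degree $k-2$ gives

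$$k(k-1)Q_k[S]=M_{k-2}(x'Sx)-\operatorname{Sym}\sum_{j=1}^{k-3}(N_j\otimes N_{k-2-j})S .$$

Symmetrization is a contraction, and $\operatorname{Var}(x'Sx)\le4\kappa\|S\|^2$ by (F1). The right side thus has norm at most $(2+(k-3))\kappa^{(k-1)/2}\|S\|$, and

$$\|Q_k[S]\|\le m\|S\|. \tag{8}$$

This extends to all matrices $S$, since only the symmetric part contributes.

Let $B_i=Q_k[e_i]$, viewed as $n\times n^{k-2}$ matrices. Then $u'(\sum B_iB_i')u=\|Q_k[u]\|^2$. Also, $\sum B_i'B_i$ is the map $S\mapsto Q_k[S]$ composed with its adjoint. By (7) and (8), we may apply (F3) with $\nu\le m^2$. Since $n+n^{k-2}\le n^{k-1}$,

$$\mathbb E\|Q_k[G]\|_{\rm op}\le m\sqrt{2(k-1)\log n}\le\kappa^{k/2}\sqrt{\log n}.$$

Summing over $k$ proves the lemma. □

### Proof of Lemma 2

By (F4) and Lemma 1, the logarithm of the number of cells is $O_K(\log n)$, and $O_K(1)$ for Gaussian data. Each set $F$ in step 2 is compact and convex. If $\tilde c$ follows $c$ in the same cell, then

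$$\|\tilde c\|^2\ge\|c\|^2+2c'(\tilde c-c)\ge\|c\|^2+2/K.$$

A cell therefore contributes at most $1+K/2$ points, which bounds $|\mathcal L|$.

Given a unit vector $w$, take a cell containing it. Let $c$ be the point added at the step that removes $w$, and put $v=w-c$. Removal means that $c'v<1/K$, while $c'v\ge0$ by the optimality of $c$. Both points lie in one cell, so $\|v\|_*\le1/K$. Finally, $\|v\|^2=1-\|c\|^2-2c'v\le1$. □

### Proof of Lemma 3

By (F2), the triples have uniformly exponential tails. A subsequence therefore converges, in distribution and in all mixed moments, to some $(U,V,J)$ whose moment generating function is finite near the origin. Put

$$\Lambda_\infty(a_1,a_2)=\log\mathbb Ee^{a_1U+a_2V},\qquad R_\infty(a_1,a_2)=\mathbb E\big[Je^{a_1U+a_2V-\Lambda_\infty(a_1,a_2)}\big].$$

These functions are analytic near zero, and their Taylor coefficients are polynomials in the moments. The coefficients are thus the limits of those of $\Lambda(a_1c+a_2v)$ and $R_{1_P}(a_1c+a_2v)$.

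Consider the monomial $a_1^ia_2^j$ with $j\ge1$ and $k=i+j\le K$. Its coefficient in $R_{1_P}(a_1c+a_2v)$ is

$$\binom kj\langle M_k(1_P),c^{\otimes i}\otimes v^{\otimes j}\rangle,$$

which has absolute value at most $2^k/K$ by (3) and (4). The same bound holds for $\Lambda$ when $k\ge3$. In $\Lambda$, the coefficient of $a_2$ is zero and that of $a_1a_2$ is $c'v\to0$. With $\sigma^2=\operatorname{Var}V$, it follows that

$$\Lambda_\infty(a_1,a_2)=\Lambda_\infty(a_1,0)+\tfrac12\sigma^2a_2^2,\qquad R_\infty(a_1,a_2)=R_\infty(a_1,0).$$

Hence $\mathbb E[Je^{a_1U+a_2V}]=\mathbb E[Je^{a_1U}]\,e^{\sigma^2a_2^2/2}$ near zero, and likewise with $1-J$ in place of $J$. By uniqueness of moment generating functions, $V$ is $N(0,\sigma^2)$ and independent of $(U,J)$.

Since $\|w\|=1$, we have $\operatorname{Var}(U+V)=1$. Weak limits of log-concave laws are log-concave, and weak limits of Gaussian laws are Gaussian, with point masses allowed in both cases. As $\mathbb EU=0$, this gives the last assertion. □

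### Proof of Lemma 4

We may take $\delta$ to be the exact exception rate, since this can only increase $\rho$. Let $q(z)$ be the Gaussian measure of the slice $\{v\perp w:zw+v\in P\}$. Then

$$\Pr[G-\lambda w\in P]=\int q(z)\varphi(z+\lambda)\,dz .$$

The range $z>b$ contributes at most $\Phi(-b-\lambda)$. We show that the range $z<b$ contributes at most $\Phi(-t-\rho\lambda)$.

If $\rho=1$, there are two cases. Either $\delta=0$, and $q=0$ almost everywhere below $b$. Or $P$ contains the positive halfspace, so by convexity $P=\{w'x\ge t\}$. The bound is immediate in both.

If $\rho<1$, let $q_0(z)=\Phi\big((\rho z-t)/\sqrt{1-\rho^2}\big)$. Then $\int q_0(z)\varphi(z+\lambda)\,dz=\Phi(-t-\rho\lambda)$. By the definition of $\rho$, the two functions give the same table:

$$\int_{-\infty}^b(q-q_0)\varphi=\int_b^\infty(q-q_0)\varphi=0. \tag{9}$$

By (F5), $\Phi^{-1}\circ q$ is concave where $q>0$, while $\Phi^{-1}\circ q_0$ is affine. So $\{q\ge q_0\}$ is an interval, and by (9) it contains points on both sides of $b$. Let $z_0<b$ be its left endpoint.

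If $z_0=-\infty$, then (9) gives $q=q_0$ almost everywhere below $b$, and we are done. Otherwise, let $\omega(z)=\varphi(z+\lambda)/\varphi(z)$, which is nonincreasing. Then

$$(q(z)-q_0(z))(\omega(z)-\omega(z_0))\le0\qquad\text{for all }z<b.$$

Integrating against $\varphi$ and using (9),

$$\int_{-\infty}^bq(z)\varphi(z+\lambda)\,dz\le\int_{-\infty}^bq_0(z)\varphi(z+\lambda)\,dz\le\Phi(-t-\rho\lambda).\qquad\square$$
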